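# Predicting as Well as MaxEnt Inverse Optimal Control with One Backward Pass of Regressions

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum entropy inverse optimal control (MaxEnt IOC) is usually solved by an outer loop over rewards, with one backward pass of dynamic programming per iteration. We show that prediction does not need this loop. Given a simulator with resets and finitely many actions, a single backward pass, which updates the reward weights as it moves through time, predicts any demonstrator as well as the best MaxEnt model of bounded norm, up to two errors. The first is a dimension-free term of order $n^{-1/2}$ for $n$ demonstrations, polynomial in the horizon $T$. The second is the regression error at the demonstrator's own states, so no concentrability over all policies is needed. The output is in general not a MaxEnt policy. We also determine the cost of the outer loop. For deterministic dynamics, unit-norm features and weights, and high feature dimension, methods that make polynomially many queries to a solver for linear rewards, at inverse-polynomial precision, need $\tilde\Theta(T^{2/3})$ sequential rounds.

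## 1 Introduction

MaxEnt IOC [2] explains demonstrated behavior by a linear reward, and predicts future behavior with the soft-optimal policy of that reward. Huang, Farahmand, Kitani and Bagnell [1] brought the method to high-dimensional state spaces in order to simulate how one person reacts to another. They compute the soft value function by a backward pass of regressions, estimate its gradient by a Monte Carlo forward pass, and bound the excess loss of the resulting reward.

Two obstacles remain. Both passes must be repeated after every change of the reward. Moreover, the guarantee requires the regression data to cover every state that any policy can reach. Human motion occupies a tiny part of an image space, so this requirement is severe in the application that motivated the method.

Both obstacles come from computing the *optimal* policy of each candidate reward. For prediction this is more than is needed. If the later time steps are handled suboptimally, the values passed to earlier steps are too low. We show that an error in this direction can only help in the comparison with the MaxEnt model. Each time step can therefore be fitted once and never revisited.

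Our algorithm does this. At each time step it regresses the future features and entropy of the policy built so far, and then continues a single run of online logistic regression on the demonstrated actions.

Our main theorem bounds its excess loss for any demonstrator, any dynamics and any regression estimator, in terms of regression errors at demonstrated states (Theorem 1). When the demonstrator follows the model, it bounds the divergence in both directions, which yields a reward estimate (Corollary 2). We then show that methods built on a solver for linear rewards need polynomially many rounds in high feature dimension (Theorem 4). For deterministic dynamics and moderate weight norms we match this bound up to logarithms (Theorem 5).

## 2 IOC in One Backward Pass

We use the setting of [1]. The state space $\mathcal X$ is measurable, the action set $\mathcal A$ is finite, the transition kernel is $\mathcal P$, the initial distribution is $\nu$, and the horizon is $T$. The features $g:\mathcal X\times\mathcal A\to\mathbb R^d$ satisfy $\|g\|\le G$ in the Euclidean norm. Write $Z_t=(X_t,A_t)$ and $f=\sum_t g(Z_t)$. A policy $\pi$ induces a trajectory law $P_\pi$.

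The demonstrations are independent draws from $\zeta$, the trajectory law of an arbitrary, possibly history-dependent policy. Let $\bar b=\mathbb E_\zeta f$. The loss of a policy is its expected negative log-likelihood,
$$\mathcal L(\pi)=\mathbb E_\zeta\Big[-\sum_{t=1}^T\log\pi_t(A_t|X_t)\Big],$$
with the history in place of $X_t$ if $\pi$ is not Markov. It differs from $\mathrm{KL}(\zeta\|P_\pi)$ by a constant that does not depend on $\pi$.

For $\theta\in\mathbb R^d$, set $V_{T+1,\theta}=0$ and
$$Q_{t,\theta}=\langle\theta,g\rangle+\mathcal PV_{t+1,\theta},\qquad V_{t,\theta}(x)=\log\sum_a e^{Q_{t,\theta}(x,a)}.$$
The MaxEnt policy is $\pi_{t,\theta}=\exp(Q_{t,\theta}-V_{t,\theta})$, and its trajectory law is $P_\theta$. With $\log\mathcal Z_\theta=\mathbb E_\nu V_{1,\theta}$, its loss is the dual objective
$$L(\theta)\triangleq\mathcal L(\pi_\theta)=\log\mathcal Z_\theta-\langle\theta,\bar b\rangle. \tag{1}$$

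For a Markov policy $\pi$, define the future features and future entropy
$$\psi_t^\pi(z)=\mathbb E_\pi\Big[\sum_{u\ge t}g(Z_u)\,\Big|\,Z_t=z\Big],\qquad h_t^\pi(z)=\mathbb E_\pi\Big[\sum_{u>t}\mathrm{Ent}(\pi_u(\cdot|X_u))\,\Big|\,Z_t=z\Big],$$
where $\mathrm{Ent}$ is the Shannon entropy. The soft action-value of $\pi$ under the reward $\theta$ is $Q_t^{\pi,\theta}=\langle\theta,\psi_t^\pi\rangle+h_t^\pi$.

The functions $\psi_t^\pi$ and $h_t^\pi$ depend only on $\pi_{t+1},\dots,\pi_T$. They can therefore be learned before $\pi_t$ is chosen, and rollouts provide bounded, unbiased regression targets for them.

> **Algorithm 1 – One backward pass**
>
> Input: $n=sT$ demonstrations and $\lambda>0$. Set $w\leftarrow0$.
>
> For $t=T,\dots,1$:
>
> 1. Draw states from a distribution $\eta_t$, try each action, and continue with $\pi_{t+1},\dots,\pi_T$. From these rollouts, fit estimates $\hat\psi_t$ and $\hat h_t$ of $\psi_t^\pi$ and $h_t^\pi$.
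> 2. For $i=1,\dots,s$:
>    - Define $p_{t,i}(a|x)\propto\exp\big(\langle w,\hat\psi_t(x,a)\rangle+\hat h_t(x,a)\big)$.
>    - Take the time-$t$ pair $(X,A)$ of an unused demonstration.
>    - Set $\gamma=\sum_a p_{t,i}(a|X)\hat\psi_t(X,a)-\hat\psi_t(X,A)$ and $w\leftarrow w-\gamma/(\lambda s)$.
> 3. Set $\pi_t=\frac1s\sum_i p_{t,i}$.

Step 1 may use any estimator with bounded outputs, provided that it does not look at the unused demonstrations. Let $\Delta$ be a constant such that
$$\|\hat\psi_t(x,a)-\hat\psi_t(x,a')\|\le\Delta\quad\text{for all }t,x,a,a'.$$
Projecting the estimates onto the ball of radius $GT$ always allows $\Delta=2GT$. The constant is much smaller if one action has only a short-lived effect.

For a comparator $\theta$, define the regression error
$$e_t=Q_t^{\pi,\theta}-\langle\theta,\hat\psi_t\rangle-\hat h_t,\qquad \varepsilon^2=\sum_{t=1}^T\mathbb E\Big[\sum_a e_t(X_t,a)^2\Big].$$
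The expectation is over the run of the algorithm and an independent trajectory from $\zeta$.

**Theorem 1.** *Fix any demonstrator $\zeta$ and any $\theta\in\mathbb R^d$, and let $\kappa=\mathrm{KL}(\zeta\|P_\theta)$. With $\Delta$ and $\varepsilon$ as above, the output of Algorithm 1 satisfies*
$$\mathbb E\big[\mathcal L(\pi)-L(\theta)+\mathrm{KL}(P_\pi\|P_\theta)\big]\le\lambda\|\theta\|^2+\frac{T^2\Delta^2}{\lambda n}+\varepsilon^2+2\varepsilon\sqrt\kappa .$$
*If $\|\theta\|\le B$ and $\lambda=T\Delta/(B\sqrt n)$, the first two terms add up to at most $2BT\Delta/\sqrt n$.*

The left side is at least the expected excess loss. On the right side, the dimensions of the state and of the features enter only through $\varepsilon$.

If the regression inputs are held-out demonstrated states, $\varepsilon$ is an ordinary test error with no change of distribution. If they are simulated, it is enough that the law of $X_t$ under $\zeta$ has density at most $C$ with respect to $\eta_t$. A root-mean-square error of $\varepsilon_{\rm reg}$ per step under $\eta_t$ then gives $\varepsilon^2\le CT\varepsilon_{\rm reg}^2$. The corresponding term in [1] is of order $|\mathcal A|^2T^6C_{\rm all}^3\,\varepsilon_{\rm reg}^2/\lambda$, where $C_{\rm all}$ bounds concentrability over all policies. The regression targets there are one-step backups, whereas ours are returns.

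Suppose now that $\zeta=P_{\theta^*}$ with $\|\theta^*\|\le B$. Then $\kappa=0$, and the theorem gives
$$\mathbb E\big[\mathrm{KL}(\zeta\|P_\pi)+\mathrm{KL}(P_\pi\|\zeta)\big]\le\frac{2BT\Delta}{\sqrt n}+\varepsilon^2. \tag{2}$$
The second divergence matters for simulation, because it penalizes trajectories that the demonstrator would not produce. It also equals the soft suboptimality of $\pi$ under the unknown true reward (Lemma 6).

The reward can then be estimated without another backward pass. Let $\hat\theta$ minimize the least-squares objective
$$J(\theta)=\sum_t\mathbb E_\pi\operatorname{Var}_{a\sim\pi_t(\cdot|X_t)}\big[\log\pi_t(a|X_t)-\hat h_t(X_t,a)-\langle\theta,\hat\psi_t(X_t,a)\rangle\big],$$
and let $\hat I=\sum_t\mathbb E_\pi\operatorname{Cov}_{a\sim\pi_t(\cdot|X_t)}[\hat\psi_t(X_t,a)]$. These are expectations over simulated trajectories, which we treat as exact.

**Corollary 2.** *Let $\zeta=P_{\theta^*}$ with $\|\theta^*\|\le B$, let $M=T(2BGT+\log|\mathcal A|)$, and define $e_t$ with $\theta=\theta^*$. Then*
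$$\|\hat\theta-\theta^*\|_{\hat I}\le\sqrt{(2+M)\,\mathrm{KL}(P_\pi\|\zeta)}+\Big(\sum_t\mathbb E_\pi e_t(Z_t)^2\Big)^{1/2}.$$
*If Step 1 is exact, $\lambda$ is tuned as in Theorem 1, and the Fisher information at $\theta^*$ is nonsingular, then $\hat\theta\to\theta^*$ in probability as $n\to\infty$.*

Without such a conditioning assumption, Theorem 1 has no analogue for the criterion of [1], which is the loss $L(\hat\theta)$ of a returned reward.

**Proposition 3.** *Let $T=2H+1$ with $H\ge3$. There is a family of deterministic problems with $|\mathcal A|=d=2$, $G=1$ and $\zeta=P_{\theta^*}$, $\|\theta^*\|\le6$, with the following properties.*

*(a) One fixed choice of $(\hat\psi_t,\hat h_t)$ has $\varepsilon=0$ at $\theta^*$ on every member.*

*(b) For any learner that returns $\hat\theta$ after $n$ demonstrations and $N$ simulator calls, there is a member on which $L(\hat\theta)-L(\theta^*)\ge0.07$ with probability at least $\frac12-(n+N)2^{-H}$.*

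## 3 The Cost of the Outer Loop

A better optimizer in the outer loop cannot replace Algorithm 1. To show this, we give the outer loop a nearly exact solver that can be run on many rewards in parallel and inspected at any state.

**Definition 1 (Outer-Loop Method).** An outer-loop method with budget $N$ and radius $B'$ knows $\mathcal P$ and $\nu$, and receives at most $N$ demonstrations with their features. In each *round* it submits a set of parameters of norm at most $B'$, with at most $N$ parameters in total. At any time it may query $g(x,a)$. For a submitted $\theta$ and any $(t,x)$, it may also query:

- the value $V_{t,\theta}(x)$;
- the expectation under $\pi_\theta$, given $X_t=x$, of any $[-1,1]$-valued function of the remaining actions and features;
- a sample of those actions and features.

The first two kinds of answer carry independent noise, uniform on $[-1/N,1/N]$. After its last round the method acts as a policy from a fresh initial state, and may continue to query. It makes at most $N$ queries, including those of this episode. Its computation is unrestricted.

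The final policy may have any form. Under deterministic dynamics, the available expectations include the gradient and Hessian of the value in $\theta$. A round therefore offers more than the $d+1$ functions per time step that Algorithm 1 fits.

**Theorem 4.** *Let $B'\ge B>0$, $N\ge\max\{T,32\}$, $\ell=2\lceil\log_2(13N^3)\rceil$, and suppose that*
$$k\triangleq\Big\lfloor\min\Big\{\Big(\frac{BT}{4\ell}\Big)^{2/3},\ \frac T{2\ell}\Big\}\Big\rfloor\ge1 .$$
*Every outer-loop method with budget $N$, radius $B'$ and fewer than $k$ rounds has $\mathbb E\,\mathcal L(\pi)-L(\theta^*)\ge1$ on some deterministic problem with $|\mathcal A|=2$, $G=1$, $d=k\lceil2T^2B'^2\ell\rceil$ and $\zeta=P_{\theta^*}$, where $\|\theta^*\|=B$.*

On the same problems, one exact pass of Algorithm 1 has expected excess loss at most $4BT^2/\sqrt n$.

**Theorem 5.** *Suppose that the dynamics are deterministic, $G=1$, $BT\ge1$ and $\varepsilon_0\in(0,\frac12)$. There is an outer-loop method with radius $B$, budget $\mathrm{poly}(d,B,T,1/\varepsilon_0)$ and $O\big((BT)^{2/3}\log(BT/\varepsilon_0)\big)$ rounds whose expected loss is at most $\min_{\|\theta\|\le B}L(\theta)+\varepsilon_0$ for every demonstrator.*

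For deterministic dynamics, polynomial budgets and $1\le B\le\sqrt T$, the worst-case number of rounds over all feature dimensions is thus $\tilde\Theta((BT)^{2/3})$.

## 4 Discussion

The closest algorithms are policy search by dynamic programming [3] and its moment-matching version by Swamy et al. [4]. Both build a policy in one backward sweep from a reset distribution, and we borrow that structure. The guarantee in [4] concerns the gap in expected reward. That gap does not control likelihood, since a policy can match every feature and still give the demonstrations probability zero. Theorem 1 competes with the MaxEnt model in its own loss, under misspecification. Its proof combines a soft form of the performance difference identity [5] with the analysis of online gradient descent [6].

The representation $\langle\theta,\psi\rangle+h$, and the recovery of $\theta$ from a policy, go back to Hotz and Miller [7]. Their method starts from a separate estimate of the demonstrator's policy, and [8] starts from its feature expectations. Other approaches without a planning loop fit a value function or a policy to the demonstrations [9, 10, 11]. In Algorithm 1, demonstrated actions are used only to update $d$ weights, and all high-dimensional regression targets are simulated. Nested pseudo-likelihood [12] and single-loop methods [13] make each iteration cheaper, but still sweep the horizon repeatedly. Schlaginhaufen and Kamgarpour [14] prove fast rates without coverage for the exact minimizer of the dual objective, which presupposes an exact solver.

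Theorem 4 adapts Nemirovski's chain of hidden directions [15]. The additional difficulty is to keep the chain hidden from a method that can inspect every state and holds demonstrations. The exponent $2/3$ is that of Carmon et al. [16] for ball optimization oracles. Theorem 5 is a variant of their acceleration, analyzed by linear coupling [17].

The results have three limitations.

- The separation counts sequential passes and not arithmetic. Our pass fits $d+1$ outputs per step and uses rollouts.
- Theorem 4 does not cover methods that evaluate other policies, such as [12, 13], or that plan with rewards outside the linear class.
- Algorithm 1 uses one decision from each demonstration. Its statistical term is $T^2\Delta^2/(\lambda n)$, against order $T^2G^2/(\lambda n)$ for exact feature matching, so it is larger when $\Delta\gg G$. (The bound in [1] is stated with $TG^2$. Its Lemma 10 bounds a squared sum by a sum of squares, and correcting that step gives $T^2G^2$.)

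## A Proofs

We first derive an identity that holds for every policy (Section A.1). We then analyze the backward pass (Section A.2), the recovery of the reward (Section A.3) and the outer loop (Sections A.4 and A.5).

For vectors indexed by actions we write $p\cdot q=\sum_ap(a)q(a)$, and $\delta_A$ is the point mass at $A$. We twice use the following consequence of the data processing inequality: for any event $E$,
$$\mathrm{KL}(\zeta\|P)\ge\zeta(E)\log\frac1{P(E)}-\log2. \tag{3}$$

### A.1 An Identity for Suboptimal Policies

Let $V_t^{\pi,\theta}(x)=\pi_t(\cdot|x)\cdot Q_t^{\pi,\theta}(x,\cdot)+\mathrm{Ent}(\pi_t(\cdot|x))$ and $V_{T+1}^{\pi,\theta}=0$. Then $Q_t^{\pi,\theta}=\langle\theta,g\rangle+\mathcal PV_{t+1}^{\pi,\theta}$.

**Lemma 6.** *For every Markov policy $\pi$ and every $\theta$,*
$$V_{t,\theta}(x)-V_t^{\pi,\theta}(x)=\mathbb E_\pi\Big[\sum_{u\ge t}\log\frac{\pi_u(A_u|X_u)}{\pi_{u,\theta}(A_u|X_u)}\,\Big|\,X_t=x\Big], \tag{4}$$
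$$\sum_t\mathbb E_\zeta\big[V_t^{\pi,\theta}(X_t)-Q_t^{\pi,\theta}(Z_t)\big]=L(\theta)-\mathrm{KL}(P_\pi\|P_\theta). \tag{5}$$

*Proof.* Suppose that $Q_u=\langle\theta,g\rangle+\mathcal PV_{u+1}$ for all $u$, with $V_{T+1}=0$. Under any policy, telescoping gives
$$\mathbb E\Big[\sum_{u\ge t}\big(V_u(X_u)-Q_u(Z_u)\big)\Big|X_t\Big]=V_t(X_t)-\mathbb E\Big[\sum_{u\ge t}\langle\theta,g(Z_u)\rangle\Big|X_t\Big].$$

Apply this first to the soft-optimal pair, for which $V_u-Q_u=-\log\pi_{u,\theta}$. Under $\zeta$ it gives (1). Under $\pi$ it shows that $V_{t,\theta}$ is the conditional expectation of $\sum_{u\ge t}(\langle\theta,g\rangle-\log\pi_{u,\theta})$. The function $V_t^{\pi,\theta}$ is the same expectation with $\pi_u$ in place of $\pi_{u,\theta}$, which proves (4).

Now apply it to $(Q^{\pi,\theta},V^{\pi,\theta})$ under $\zeta$. The left side of (5) equals $\mathbb E_\nu V_1^{\pi,\theta}-\langle\theta,\bar b\rangle$. Equations (1) and (4) finish the proof. $\square$

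By (5), the suboptimality of $\pi$ enters the comparison with $L(\theta)$ with a favorable sign. This includes its suboptimality at states that the demonstrator never visits.

### A.2 Analysis of the Backward Pass

Let $w_{t,i}$ be the weight vector that defines $p_{t,i}$, and let
$$\gamma_{t,i}(x,A)=\sum_ap_{t,i}(a|x)\hat\psi_t(x,a)-\hat\psi_t(x,A).$$
Note that $\|\gamma_{t,i}\|\le\Delta$.

**Lemma 7.** *For all $t,x,A$ and $\theta$,*
$$-\log\pi_t(A|x)\le V_t^{\pi,\theta}(x)-Q_t^{\pi,\theta}(x,A)+\frac1s\sum_i\langle\gamma_{t,i}(x,A),w_{t,i}-\theta\rangle-(\pi_t(\cdot|x)-\delta_A)\cdot e_t(x,\cdot).$$

*Proof.* We drop $t$ and $x$, and write $q^w=\langle w,\hat\psi\rangle+\hat h$. The vector $\log p_i-q^{w_i}$ is constant over actions, so
$$-\log p_i(A)=\mathrm{Ent}(p_i)+(p_i-\delta_A)\cdot q^{w_i}=\mathrm{Ent}(p_i)+(p_i-\delta_A)\cdot q^\theta+\langle\gamma_i,w_i-\theta\rangle .$$
Average over $i$. By convexity of $-\log$, the average of the left side is at least $-\log\pi(A)$. By concavity, the average entropy is at most $\mathrm{Ent}(\pi)$. Finally, $q^\theta=Q^{\pi,\theta}-e$ and
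$$\mathrm{Ent}(\pi)+(\pi-\delta_A)\cdot Q^{\pi,\theta}=V^{\pi,\theta}-Q^{\pi,\theta}(A).\qquad\square$$

*Proof of Theorem 1.* Fix a run of the algorithm. Apply Lemma 7 along an independent trajectory from $\zeta$, sum over $t$, and use (5). With $\bar\gamma_{t,i}=\mathbb E_\zeta\gamma_{t,i}(Z_t)$, we obtain
$$\mathcal L(\pi)-L(\theta)+\mathrm{KL}(P_\pi\|P_\theta)\le\underbrace{\frac1s\sum_{t,i}\langle\bar\gamma_{t,i},w_{t,i}-\theta\rangle}_{(a)}+\underbrace{\sum_t\mathbb E_\zeta\big[(\delta_{A_t}-\pi_t(\cdot|X_t))\cdot e_t(X_t,\cdot)\big]}_{(b)}. \tag{6}$$

*Term (a).* The objects $\hat\psi_t$, $\hat h_t$ and $w_{t,i}$ are fixed before the demonstration of update $(t,i)$ is read. The vector $\gamma$ used in that update therefore has conditional mean $\bar\gamma_{t,i}$.

Number the updates $j=1,\dots,n$ in order of execution. Since $w_{j+1}=w_j-\gamma_j/(\lambda s)$,
$$\frac1s\langle\gamma_j,w_j-\theta\rangle=\frac\lambda2\big(\|w_j-\theta\|^2-\|w_{j+1}-\theta\|^2\big)+\frac{\|\gamma_j\|^2}{2\lambda s^2}.$$
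The weights are carried from one time step to the next, so the sum telescopes over the whole pass. Using $w_1=0$ and $s=n/T$,
$$\mathbb E(a)\le S-\frac\lambda2\mathbb E\|w_{n+1}-\theta\|^2,\qquad S\triangleq\frac\lambda2\|\theta\|^2+\frac{T^2\Delta^2}{2\lambda n}. \tag{7}$$

*Term (b).* Conditioning on the history up to $X_t$ replaces $\delta_{A_t}$ by the demonstrator's action distribution $\sigma_t$. Pinsker's inequality gives
$$\|\sigma_t-\pi_t\|_2^2\le\tfrac12\|\sigma_t-\pi_t\|_1^2\le\mathrm{KL}(\sigma_t\|\pi_t).$$
By the Cauchy–Schwarz inequality and the chain rule for relative entropy,
$$\mathbb E(b)\le\varepsilon\sqrt{\mathbb E\,\mathrm{KL}(\zeta\|P_\pi)}.$$

*Conclusion.* Let $U$ be the expectation of the left side of (6). Since $\mathrm{KL}(\zeta\|P_\pi)=\kappa+\mathcal L(\pi)-L(\theta)$, its expectation is at most $\kappa+U$. If $U\le0$ there is nothing to prove. Otherwise
$$U\le S+\varepsilon\sqrt{\kappa+U}\le S+\varepsilon\sqrt\kappa+\frac{\varepsilon^2}2+\frac U2,$$
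which rearranges to the claim. $\square$

*Remark 1.* If Step 1 is exact, the output also matches the features of an arbitrary demonstrator:
$$\mathbb E\|\mathbb E_\pi f-\bar b\|^2\le4\lambda T\log|\mathcal A|+4T^2\Delta^2/n.$$
Indeed, telescoping gives $\mathbb E_\pi f-\bar b=\frac1s\sum_j\bar\gamma_j$. This equals $-\lambda w_{n+1}$ plus a sum of martingale differences with second moment at most $T^2\Delta^2/n$. Equations (6) and (7) at $\theta=0$ give $\lambda^2\mathbb E\|w_{n+1}\|^2\le2\lambda T\log|\mathcal A|+T^2\Delta^2/n$.

### A.3 Analysis of Reward Recovery

*Proof of Corollary 2.* The function $J$ is quadratic with Hessian $2\hat I$, so
$$\|\hat\theta-\theta^*\|_{\hat I}^2=J(\theta^*)-J(\hat\theta)\le J(\theta^*).$$

Let $W=\log(\mathrm dP_\pi/\mathrm d\zeta)$, and consider its Doob martingale under $P_\pi$. By (4), the increment on revealing $A_t$ is
$$\log\pi_t(A_t|X_t)-Q_t^{\pi,\theta^*}(Z_t)+V_t^{\pi,\theta^*}(X_t).$$
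Martingale increments are orthogonal, so $\sum_t\mathbb E_\pi\operatorname{Var}_{\pi_t}[\log\pi_t-Q_t^{\pi,\theta^*}]\le\mathbb E_\pi W^2$. Minkowski's inequality then gives
$$\sqrt{J(\theta^*)}\le\sqrt{\mathbb E_\pi W^2}+\Big(\sum_t\mathbb E_\pi e_t(Z_t)^2\Big)^{1/2}.$$

Each $Q_{t,\theta^*}$ is within $BGT$ of $(T-t)\log|\mathcal A|$. Hence $-\log\pi_{t,\theta^*}\le2BGT+\log|\mathcal A|$, and $W\le M$. For $y\le M$ we have $y^2\le(2+M)(e^{-y}-1+y)$. This follows from Taylor's theorem when $y\le0$, and from $e^{-y}\ge(2-y)/(2+y)$ when $y>0$. Since $\mathbb E_\pi e^{-W}=1$, we get $\mathbb E_\pi W^2\le(2+M)\mathrm{KL}(P_\pi\|\zeta)$. This proves the bound.

Now let Step 1 be exact. For a unit vector $v$, put $Y_t=\sum_{u\ge t}\langle v,g(Z_u)\rangle$. Then
$$v^\top\hat Iv=\sum_t\big(\mathbb E_\pi\operatorname{Var}(Y_t|X_t)-\mathbb E_\pi\operatorname{Var}(Y_t|Z_t)\big).$$
The Fisher information $I^*$ is given by the same formula under $\zeta$, because $\nabla_\theta Q_{t,\theta}=\psi_t^{\pi_\theta}$. Each expected conditional variance is the minimum of $\mathbb E(Y_t-c)^2$ over functions $c$ of the conditioning variable with $|c|\le GT$. Therefore
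$$\|\hat I-I^*\|\le8G^2T^3\,\mathrm{TV}(P_\pi,\zeta).$$
Consistency follows from (2) and Pinsker's inequality. $\square$

*Proof of Proposition 3.* The state is the sequence of past actions. The first action $a=\pm1$ has feature $(a/2,0)$. The next $H$ actions have feature zero and are compared with a uniformly random password. If they match it, each of the last $H$ steps has feature $(1,\sigma)/\sqrt2$, where $\sigma$ is a random sign. Otherwise these steps have feature zero.

Let $\theta^*=(4,-4\sigma)$. All rewards after the first step vanish, so the demonstrator acts uniformly from then on. The choice $\hat\psi_1=g$, $\hat\psi_t=0$ for $t>1$, and $\hat h_t=(T-t)\log2$ gives $e_t=0$. This proves (a).

For (b), consider the experiment in which all features after the first step are reported as zero. In it, the learner's view is independent of the password and of $\sigma$, so $\sigma\hat\theta_2\ge0$ with probability at least $\frac12$. This experiment differs from the real one with probability at most $(n+N)2^{-H}$.

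Suppose that $\sigma\hat\theta_2\ge0$.

- If $\hat\theta_1\le2$, the first step contributes at least the divergence between the Bernoulli laws with logits $4$ and $2$. This exceeds $0.07$.
- If $\hat\theta_1>2$, the password earns at least $\sqrt2H$. Then $\pi_{\hat\theta}$ misses it with probability at most $2^He^{-\sqrt2H}\le e^{-0.7H}$. By (3), the excess loss is at least $0.35H-\log2>0.07$.

Averaging over the family gives a member for which (b) holds. $\square$

### A.4 Lower Bound for the Outer Loop

We prove Theorem 4 with a random problem in which each round reveals one more of $k$ hidden directions.

**The problem.** The initial state is uniform over $2^\ell$ labels. A state consists of its label and all past actions. The first $k\ell$ actions form $k$ blocks of length $\ell$. A state reached after $k-j$ complete blocks is a *node of height $j$*, and nodes of height $0$ are *leaves*.

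Every node of positive height has an independent uniform *key* in $\{0,1\}^\ell$. The *type* of a leaf is the largest $j\in\{0,\dots,k\}$ such that, on the path to the leaf, the blocks played at heights $1,\dots,j$ all equal the keys there.

Let $m=\lceil2T^2B'^2\ell\rceil$, and split the $d=km$ coordinates into $k$ groups of size $m$. For $0\le j<k$, let $u_j$ have independent uniform entries $\pm m^{-1/2}$ in group $j$, and zeros elsewhere. Set $u_k=0$. Features vanish during the first $k\ell$ steps. During the remaining $H=T-k\ell\ge T/2$ steps, the feature is $u_j$, where $j$ is the type of the leaf reached.

Take $\theta^*=-(B/\sqrt k)\sum_{j<k}u_j$. Each initial state has one leaf of type $k$, with return zero. Every other leaf has return $-BH/\sqrt k\le-2k\ell$. The demonstrator therefore misses the leaf of type $k$ with probability at most $2^{k\ell}e^{-2k\ell}\le e^{-k\ell}$.

**An ideal experiment.** Replace the demonstrations by ones that always follow the keys. Call a node *exposed* if a demonstration passes through it. Given the demonstrations, the keys of the unexposed nodes and the vectors $u_j$ retain their original independent laws.

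For $0\le r<k$, let $\mathcal M_r$ be the problem in which every unexposed leaf of type $j$ has feature $u_{\min\{j,r\}}$, and exposed leaves keep feature zero. Call the time between the $r$-th and $(r+1)$-th submissions *period $r$*. The last period includes the test episode. In the ideal experiment, all queries of period $r$ are answered from $\mathcal M_r$.

Let $\mathcal F_r$ be generated by the demonstrations, the keys at heights at most $r$, the vectors $u_0,\dots,u_r$, and all auxiliary randomness, including the test label. The problem $\mathcal M_r$ is $\mathcal F_r$-measurable. By induction, the parameters of round $r$ are $\mathcal F_{r-1}$-measurable, and the queries of period $r$ are $\mathcal F_r$-measurable.

Call a state *$r$-lucky* if its history passes through an unexposed node of height $r+1$ and continues with the first $\ell/2$ bits of that node's key. We count the final state of the test episode as one more query. Three events are unlikely in the ideal experiment.

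1. Some parameter $\theta$ of some round $r$ has $H|\langle\theta,u_j\rangle|>1$ for some $j\ge r$. By Hoeffding's inequality, this has probability at most $2Nk\exp(-m/(2H^2B'^2))\le2Nke^{-\ell}$.
2. Some query of some period $r$ is made at an $r$-lucky state. This has probability at most $(N+1)2^{-\ell/2}$.
3. The test label occurs in a demonstration. This has probability at most $N2^{-\ell}$.

**Lemma 8.** *Let $\beta=e^22^{-\ell/2}$, and suppose that $x$ is not $r$-lucky. Then the true problem and $\mathcal M_r$ have the same features at $x$. If also $H|\langle\theta,u_j\rangle|\le1$ for all $j\ge r$, their soft values at $x$ differ by at most $\beta$, and their laws of the remaining actions and features under $\pi_\theta$ differ by at most $\beta$ in total variation.*

*Proof.* The two problems differ only after unexposed leaves of type greater than $r$, which we call *bad*. Following the keys from an exposed node leads to an exposed leaf. So the ancestor $v$ of a bad leaf at height $r+1$ is unexposed, and no other bad leaf lies below $v$.

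A state at or after a bad leaf is thus $r$-lucky. This proves the first claim, and also the second when $x$ is at or after a leaf.

Otherwise, give a leaf with feature $u$ the weight $e^{H\langle\theta,u\rangle}$. The soft value at $x$ is $H\log2$ plus the logarithm of the total weight below $x$. The policy $\pi_\theta$ picks a leaf in proportion to its weight.

Suppose that a bad leaf lies below $x$, with ancestor $v$ at height $r+1$. Since $x$ is not $r$-lucky, it comes before $v$ or fewer than $\ell/2$ steps after it. Hence at least $2^{\ell/2}$ wrong blocks at $v$ can still be played from $x$. Each of them leads to an unexposed leaf of type exactly $r$, which has weight at least $e^{-1}$. The bad leaf has weight at most $e$ in both problems.

Distinct bad leaves have distinct ancestors $v$. So in both problems the bad leaves below $x$ weigh at most $\beta$ times as much as the other leaves, on which the problems agree. Both bounds follow. $\square$

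*Proof of Theorem 4.* Couple the real and ideal experiments. The demonstrations agree except with probability $Ne^{-k\ell}$.

Suppose that the transcripts agree so far and that events 1 and 2 have not occurred. By Lemma 8, the next noiseless numerical answers differ by at most $2\beta$. With the noise, the next answers of any kind can therefore be coupled to agree except with probability $N\beta$.

Let $E$ be the event that the test episode reaches the leaf of type $k$, and let $r<k$ be the last period. Unless event 3 occurs, that leaf is $r$-lucky. So in the ideal experiment, $E$ implies event 2 or event 3. In the real experiment,
$$\Pr(E)\le Ne^{-k\ell}+2Nke^{-\ell}+(N+1)2^{-\ell/2}+N2^{-\ell}+N^2\beta\le13N^22^{-\ell/2}\le\frac1N .$$
Since $\zeta(E)\ge\frac12$, equation (3) and Jensen's inequality give
$$\mathbb E\,\mathcal L(\pi)-\mathbb E\,L(\theta^*)=\mathbb E\,\mathrm{KL}(\zeta\|P_\pi)\ge\tfrac12\log N-\log2\ge1 .$$
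This is an average over the random problem, so some fixed problem attains it. $\square$

### A.5 Upper Bound for the Outer Loop

Let $\Theta$ be the ball of radius $B$, let $\hat b_n$ be the empirical mean of $f$, and let $F(\theta)=\log\mathcal Z_\theta-\langle\theta,\hat b_n\rangle$. This function is convex and $2T$-Lipschitz. For a segment $\Sigma\subset\Theta$, let $\Sigma^+$ be the set of points of $\Theta$ within distance $1/T$ of $\Sigma$.

**Lemma 9.** *Under the assumptions of Theorem 5, one round with budget $\mathrm{poly}(d,B,T,1/\delta,\log(1/p))$ yields a convex function $\tilde F$ on $\Sigma^+$ with $|\tilde F-F|\le\delta$, with probability at least $1-p$.*

*Proof.* Submit a grid of spacing at most $1/T$ on $\Sigma$. Every $\theta\in\Sigma^+$ is within $2/T$ of a grid point $y$. Under deterministic dynamics, $e^{V_{1,\theta}(x)}$ is the sum of $e^{\langle\theta,f\rangle}$ over action sequences. Hence
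$$V_{1,\theta}(x)=V_{1,y}(x)+\log\mathbb E_{\pi_y}\big[e^{\langle\theta-y,f\rangle}\,\big|\,X_1=x\big],$$
and the integrand lies in $[e^{-2},e^2]$.

Estimate this expression with sampled trajectories, and average it over sampled initial states. Hoeffding's inequality and a union bound over a net give an estimate of $F$ with uniform error $\delta/2$ on $\Sigma^+$. Let $\tilde F$ be any continuous convex function within $\delta/2$ of this estimate. One exists, since $F$ qualifies. $\square$

*Proof of Theorem 5.* Let $\theta^\circ$ minimize $F$ on $\Theta$, and let $K=(BT)^{2/3}$. Suppose that $F(x)-F(\theta^\circ)\le D$ for a known $x\in\Theta$. We show that $R=\lceil24K\rceil$ rounds halve this bound.

Set $\mu=DT^2/K$, $\alpha=B/(2\sqrt{\mu D})$, $\delta=D/(32BT+8R)$ and $v=0$. In each round, do the following.

1. Obtain $\tilde F$ from Lemma 9 for the segment $\Sigma=[x,v]$.
2. Let $z$ minimize $\tilde F+\frac\mu2\mathrm{dist}(\cdot,\Sigma)^2$ on $\Sigma^+$. Let $y$ be the projection of $z$ onto $\Sigma$, and put $\gamma=\mu(y-z)$.
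3. Set $x\leftarrow z$. If $\|y-z\|\le1/(2T)$, call the round *short*, and replace $v$ by the projection of $v-\alpha\gamma$ onto $\Theta$.

Comparing $z$ with the old $x$ gives $F(z)\le F(x)-\|\gamma\|^2/(2\mu)+2\delta$. Summing over the rounds gives $\sum\|\gamma\|^2\le4\mu D$. A round that is not short has $\|\gamma\|^2>\mu^2/(4T^2)$, so there are at most $16K$ such rounds. At least $8K$ rounds are short.

The optimality of $z$ gives $\tilde F(\theta)\ge\tilde F(z)+\langle\gamma,\theta-z\rangle$ on $\Sigma^+$. In a short round, the point $z+(\theta^\circ-z)/(4BT)$ belongs to $\Sigma^+$. Applying the inequality there and using the convexity of $F$, we get
$$F(z)-F(\theta^\circ)\le\langle\gamma,z-\theta^\circ\rangle+8BT\delta\le\langle\gamma,v-\theta^\circ\rangle+8BT\delta .$$
The last step uses $\langle\gamma,z\rangle\le\langle\gamma,y\rangle\le\langle\gamma,v\rangle$, which holds because $y$ is the projection of $z$ onto $\Sigma$.

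Telescoping $\|v-\theta^\circ\|^2$ over the short rounds gives
$$\sum_{\rm short}\langle\gamma,v-\theta^\circ\rangle\le\frac{B^2}{2\alpha}+2\alpha\mu D=2DK .$$
So some short round has gap at most $D/4+8BT\delta$. Later rounds add at most $2R\delta$, and the final gap is at most $D/2$.

Starting from $x=0$ and $D=2BT$, we reach gap $\varepsilon_0/3$ after $O(\log(BT/\varepsilon_0))$ halvings. One more round provides the policy $\pi_x$. Choose the total failure probability of Lemma 9 to be at most $\varepsilon_0/(12BT)$. Since $L$ varies by at most $4BT$ on $\Theta$, failures contribute at most $\varepsilon_0/3$ in expectation. Finally, $\mathbb E\sup_\Theta|F-L|\le BT/\sqrt n$, so $n\ge(6BT/\varepsilon_0)^2$ demonstrations account for the last third. $\square$
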